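\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\He}{\mathrm{He}}

\begin{document}

\title{Resolving entity references with few shared names}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An entity with no agreed name has to be described. For descriptions that record one of boundedly many relations to each named entity, Guha's threshold asks for order $\log N$ shared names in a world of $N$ entities. We find the tradeoff between shared names and description length when every one-way description is allowed. We assume that the named entities are fixed in advance, and that the two parties' arc labels are drawn, independently for each pair of entities, from a fixed finite distribution with maximal correlation $0<\rho<1$. Descriptions of $O(\log N)$ bits then exist if and only if at least $(\log N)^{\epsilon}$ names are shared, for some fixed $\epsilon>0$. With no shared names, the optimal length is $\log N\cdot\exp\bigl(2\sqrt{\ln(\rho^{-2})\ln\ln N}\bigr)$, up to a factor polynomial in $\log\log N$.
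\end{abstract}

\section{Introduction}

Two databases about the same people or products rarely use the same identifiers, and they rarely agree on every fact. To point out an entity to the other, one of them must rely on the few identifiers they have in common and on the partial agreement of their contents.

Guha \cite{guha} cast this as a communication problem in the manner of Shannon \cite{shannon}. His descriptions contain one symbol for each shared name, stating how the target is related to the named entity. His main theorem places the number of shared names needed at $2\log N/M_D$, where $M_D$ is the mutual information between the two views of one symbol. For a fixed vocabulary this means order $\log N$ names and order $\log N$ bits. Guha and Gupta \cite{gg} dispense with names, but their descriptions then have order $\log^2N$ arcs.

We show that descriptions of order $\log N$ bits need far fewer names. We also prove a nearly matching limit for every description language.

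\subsection{Problem Model}

The sender and receiver hold noisy versions of a labelled random graph on $N$ nodes. The labels come from a fixed finite distribution and are independent for different pairs of nodes. The parties agree on the names of $K$ nodes, chosen before the graph is drawn. The sender transmits one message about a target node, and the receiver must find that node in his own graph.

The agreement between the views is measured by their maximal correlation $\rho$, and we assume $0<\rho<1$. Throughout, $\log$ has base 2, $\ln 0=-\infty$, and
\begin{equation}\label{eq:psi}
\lambda=\ln\frac1{\rho^2},\qquad \ell=\ln\ln N,\qquad
\Psi=\frac{\lambda\ell}{\max\{\ln K,\ \frac12\sqrt{\lambda\ell}\,\}} .
\end{equation}

\subsection{Summary of Results}

In this model, for $K\le N/2$, the shortest reliable descriptions have $e^{\Psi}\log N$ bits, up to a factor polynomial in $2+\Psi$ (Theorem~\ref{thm:main}). This has four consequences.

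\begin{enumerate}
\item For every fixed $\epsilon>0$, sharing $(\ln N)^\epsilon$ names is enough for descriptions of $O(\log N)$ bits. With high probability every node is resolved, and decoding takes $O(N^2\log N)$ arithmetic operations.

\item No description language achieves $O(\log N)$ bits with $(\ln N)^{o(1)}$ names.

\item For descriptions of $R\log N$ bits, with $R$ a large constant, the minimum number of shared names is $(\ln N)^{\lambda/(\ln R+O(\ln\ln R))}$.

\item With no shared names, the optimal length is $e^{2\sqrt{\lambda\ell}}\log N$, up to a factor polynomial in $\ell$. Sharing as many as $e^{\sqrt{\lambda\ell}/2}$ names saves at most such a factor.
\end{enumerate}

\section{Outline of paper}

Section 3 sets up the communication problem, and Section 4 discusses earlier work. Sections 5 and 6 specify the graph and the measures of sharing. Section 7 constructs our descriptions and proves the inequalities behind the lower bound. Section 8 states and proves the main theorem.

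\section{Communication model}

\begin{enumerate}
\item The nodes are $1,\dots,N$. Each unordered pair $e$ has a label $A_e$ in the sender's view and a label $B_e$ in the receiver's view. A missing arc counts as a label.

\item Nodes $1,\dots,K$ are \emph{shared}. The other nodes are renamed by a uniformly random permutation $\pi$, independent of the labels and unknown to both parties. The receiver sees $B^\pi$, where $B^\pi_{\pi(x)\pi(y)}=B_{xy}$ and $\pi$ fixes the shared nodes.

\item Given an unshared target $v$, the sender transmits a \emph{description} $w=\mathrm{enc}(A,v)\in\{0,1\}^L$.

\item The receiver outputs a node $\mathrm{dec}(B^\pi,w)$. The reference is \emph{resolved} if this node is $\pi(v)$.
\end{enumerate}

A \emph{scheme} is a pair $(\mathrm{enc},\mathrm{dec})$. Its \emph{success probability} is the probability that a uniformly random unshared target is resolved.

\subsection{Simplifying Assumptions}

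\begin{enumerate}
\item Both parties know $N$, $K$ and the distribution of the labels.
\item The message arrives intact, and the receiver does not reply.
\end{enumerate}
The lower bound allows unlimited computation and common random bits independent of the input. Our schemes are deterministic.

\subsection{Examples}

Let the labels $A_e$ be uniform in $\{+1,-1\}$, and let $B_e$ differ from $A_e$ with probability $\delta\in(0,1/2)$. Then $\rho=1-2\delta$.

\begin{enumerate}
\item A flat description of $v$ lists $A_{vs}$ for the shared nodes $s$. Each name supplies one bit, so order $\log N$ names are needed.

\item For two shared nodes $s,s'$, the sender can say whether $A_{vz}A_{sz}A_{s'z}=+1$ for most nodes $z$. The receiver's answer agrees with hers with probability close to $\frac12+\arcsin(\rho^3)/\pi$. There are $\binom K2$ such statements, and Proposition~\ref{prop:scheme} shows that $O(\sqrt{\log N})$ names now suffice.

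\item With no shared names, the sender can pick some companions for $v$ and make statements of the same kind about the group. The receiver then searches for the whole group.

\item If instead $\delta=0$, then $O(\log N)$ bits suffice with no names at all (see \cite{rvz}). So the lower bound needs the assumption $\rho<1$.
\end{enumerate}

\section{Related Work}

The model is from \cite{guha,gg}. Several other lines of work bear on it.

\begin{itemize}
\item {\bf Flat descriptions}: With identical views, identifying nodes by their relations to landmarks is the metric dimension problem for dense random graphs \cite{bmp}. With different views, it appears in seeded graph matching \cite{lfp} and database alignment \cite{cmk}. For a fixed label distribution, these analyses all lead to order $\log N$ landmarks.

\item {\bf Graph matching}: An algorithm that sees both graphs can match them without seeds, often by comparing node signatures \cite{barak,mrt,mwxy,dl}. Our construction borrows from this work. Signed subgraph counts serve as signatures in \cite{mwxy}, and counts attached to a few seeds are used in \cite{hjll}. Ding and Li \cite{dl} guess a set of seeds by exhaustive search, and offset weaker correlation by generating more features. We use both of those ideas. Our additions on this side are a signature short enough to be nearly optimal and the balance between its parameters.

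\item {\bf Communication with correlated data}: Hypercontractivity gives tight communication bounds for agreeing on a random string \cite{gr}, and our lower bound starts in the same way. The usual inequality yields only order $\log N$ here, because it takes no account of the missing names. We know of no earlier superlogarithmic lower bound for unrestricted descriptions in our model.

\item {\bf Symmetric functions of graphs}: Janson \cite{j94} showed that signed counts of fixed connected graphs are asymptotically independent Gaussians, with disconnected graphs giving Hermite polynomials in them. Bourgain and Kalai \cite{bk} used symmetry to go beyond standard hypercontractive estimates. Section~\ref{sec:moments} builds on both ideas. It gives quantitative bounds for degrees above $\log N$, where nodes with many arcs need separate treatment.
\end{itemize}

\section{Graph model}

Let $\mu$ be a fixed distribution on $\mathcal X\times\mathcal Y$, for finite label sets $\mathcal X$ and $\mathcal Y$. The pairs $(A_e,B_e)$ are independent with law $\mu$. This is the labelled Erd\H{o}s--R\'enyi model of \cite{guha}. Let $p_*>0$ be the least marginal probability of a label in either view, and put $\beta=p_*^{-1/2}$. A function of one label with second moment 1 is bounded by $\beta$.

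Constants may depend on $\mu$, and $N$ is always large in terms of $\mu$. We use four known facts.

\begin{description}
\item[(F1)] \cite{zaitsev}, in the form \cite[(1.1)]{bm}. Let $\xi$ be a sum of independent mean zero vectors in $\mathbb R^n$, each of Euclidean norm at most $a$. For each $\delta>0$, $\xi$ can be coupled with a centred Gaussian vector $\xi'$ of the same covariance so that $\Pr(|\xi-\xi'|>\delta)\le c_1n^2\exp(-c_2\delta/(n^2a))$. Here $c_1,c_2>0$ are universal.

\item[(F2)] \cite{j04}. Suppose $n$ indicator variables can be split into $c$ classes, each of which is mutually independent. Their sum exceeds its mean by $x$ or more with probability at most $\exp(-2x^2/(cn))$. The same bound holds for the lower tail.

\item[(F3)] \cite[Ch.~5]{j97}, \cite[Ch.~10]{od}. Let $q\ge2$. A polynomial $P$ of degree at most $n$ in independent Gaussians satisfies $\|P\|_q\le(q-1)^{n/2}\|P\|_2$. If $P$ is a sum of functions each depending on at most $n$ of the labels $A_e$, then $\|P\|_q\le(\beta\sqrt q)^n\|P\|_2$.

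\item[(F4)] \cite[Ch.~3]{j97}. Let $\gamma$ be a standard Gaussian. The monic Hermite polynomials $\He_a(\gamma)$ are orthogonal, with second moments $a!$. Moreover $\E\prod_j\He_{a_j}(\gamma)$ counts the perfect matchings of a set divided into groups of sizes $a_j$ that have no pair inside a group. In particular $\E(\gamma^2-1)^i\ge1$ for $i\ge2$.
\end{description}

\section{Shared knowledge}

\subsection{Sharing Names}

Let $L^*(N,K)$ be the least length of a scheme with success probability at least $1/2$. Let $K^*(N,R)$ be the least $K$ with $L^*(N,K)\le R\log N$.

\subsection{Shared knowledge of the graph}

The \emph{maximal correlation} of $\mu$ is
\[
\rho=\max\ \E[\phi(A_e)\psi(B_e)],
\]
taken over real functions $\phi,\psi$ of mean 0 and variance 1 (see \cite{wits}). We fix a maximizing pair $\phi,\psi$. We have $\rho>0$ exactly when the mutual information between the views is positive. We have $\rho<1$, for instance, when every pair of labels has positive probability.

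\section{Descriptions}

\subsection{Counting descriptions}

For a set $T$ of $k$ nodes, put
\[
X_T=\sum_{z\notin T}\prod_{x\in T}\phi(A_{xz}),\qquad
Y_T=\sum_{z\notin T}\prod_{x\in T}\psi(B_{xz}).
\]
Our descriptions list the signs of some of the $X_T$, with zero counted as positive. Each bit is a weighted vote over a single intermediate node $z$.

\begin{proposition}\label{prop:scheme}
Let $t\ge1$, $0\le K'\le K\le N/2$ and $2\le k\le\ell$ be integers with $t+K'\le2\ln N$. Put $m=2\lceil2600\,k\rho^{-2k}\ln N\rceil$, and suppose that
\begin{equation}\label{eq:design}
\Bigl(2\Bigl\lfloor\frac{t+K'-1}{2k}\Bigr\rfloor\Bigr)^{k-1}\ge m .
\end{equation}
Then any fixed list of $t$ distinct unshared nodes can be communicated with $tm$ bits and error probability at most $N^{-2}$. Decoding takes $O(tkmN^{t+1})$ arithmetic operations.
\end{proposition}

\begin{proof}
\emph{The scheme.} Take $t+K'$ slots. A \emph{filling} $u$ puts distinct unshared nodes $u_1,\dots,u_t$ in the first $t$ slots, and the shared nodes $1,\dots,K'$, in order, in the rest. Write $u(S)$ for the set of nodes in a set $S$ of slots.

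For each $i\le t$ we fix a family $\mathcal S_i$ of $m$ distinct $k$-sets of slots, such that every member contains $i$ and every other slot lies in at most $m/2$ members. To build it, take $k-1$ disjoint blocks of slots other than $i$, each of size $2\lfloor(t+K'-1)/2k\rfloor$. Pair up the slots within each block. This pairs each transversal of the blocks with a disjoint transversal. By \eqref{eq:design} we can choose $m/2$ such pairs. Add $i$ to each chosen transversal.

The sender's list is a filling $u$. She sends the sign of $X_{u(S)}$ for each \emph{test} $(i,S)$, where $i\le t$ and $S\in\mathcal S_i$. A filling $u'$ \emph{passes} this test if $Y_{u'(S)}$ has the same sign. Let $\eta=\arcsin(\rho^k)/\pi\ge\rho^k/\pi$. The receiver accepts $u'$ if, for every $i$, it passes at least $(\frac12+\frac34\eta)m$ of the tests $(i,S)$. This rule is unaffected by the renaming of unshared nodes, which we therefore ignore. We show that $u$ is the only accepted filling.

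\emph{Gaussian approximation.} Fix $u'$, possibly equal to $u$. Let $U$ be the set of nodes used by $u$ or $u'$. Consider the vector of all $X_T,Y_T$, where $T$ ranges over the sets $u(S)$ and $u'(S)$ occurring in tests. Divide it by $\sqrt{N-|U|}$. Its dimension, $|U|$ and $\beta^k$ are all at most $(\ln N)^{O(1)}$.

The terms with $z\in U$ contribute at most $N^{-1/2+o(1)}$ to each coordinate. The terms with $z\notin U$ are independent mean zero vectors. In their sum each coordinate has variance 1, and the two coordinates of one set $T$ have covariance $\rho^k$. Coordinates of different sets are uncorrelated, because a node in the symmetric difference supplies an independent mean zero factor.

By (F1), outside an event of probability $\exp(-N^{1/5})$, every coordinate is within $N^{-1/4}$ of the corresponding coordinate of a Gaussian vector $(X'_T,Y'_T)_T$. The pairs $(X'_T,Y'_T)$ are independent, with unit variances and correlation $\rho^k$.

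Outside that event, the indicator that $u'$ passes $(i,S)$ lies between two indicators $I^-\le I^+$, defined as follows. If $X'_{u(S)}$ and $Y'_{u'(S)}$ both exceed $N^{-1/4}$ in absolute value, both indicators record whether their signs agree. Otherwise $I^-=0$ and $I^+=1$. Standard Gaussians of correlation $\rho^k$ agree in sign with probability $\frac12+\eta$. So both means are within $2N^{-1/4}\le\eta/8$ of
\[
\tfrac12+\eta\,\mathbf 1[u(S)=u'(S)] .
\]

Each test involves at most two sets $T$, and each $T$ is involved in at most $2k$ tests. Greedy colouring splits the tests into $4k$ classes in which no two tests involve a common set. By (F2), a sum of $I^+$ or of $I^-$ over $jm$ tests deviates from its mean by $\eta jm/8$ in a given direction with probability at most
\begin{equation}\label{eq:dev}
\exp\bigl(-\eta^2jm/(128k)\bigr)\le N^{-4j}.
\end{equation}

\emph{The error probability.} If $u'=u$, each $I^-$ has mean at least $\frac12+\frac78\eta$. Apart from the coupling error, $u$ is thus rejected with probability at most $tN^{-4}$.

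Now let $u'$ differ from $u$ in exactly $j\ge1$ slots, and let $i$ be one of them. If $S\in\mathcal S_i$ and $u(S)=u'(S)$, then $S$ contains the unique slot $i'\ne i$ with $u_{i'}=u'_i$. This happens for at most $m/2$ members of $\mathcal S_i$. So the mean of $I^+$, averaged over the $jm$ tests of the differing slots, is at most $\frac12+\frac58\eta$. By \eqref{eq:dev}, $u'$ is accepted with probability at most $N^{-4j}$, again apart from the coupling error.

There are at most $(tN)^j$ such fillings. The total error is at most
\[
tN^{-4}+\sum_{j\ge1}(tN^{-3})^j+N^t\exp(-N^{1/5})\le N^{-2}.
\]
The receiver tries at most $N^t$ fillings, each costing $O(tkmN)$ operations. \qed
\end{proof}

\subsection{Moments of complex descriptions}\label{sec:moments}

The receiver's response to a fixed message, averaged over the renaming, is a symmetric function of the graph. We now bound the maximum of many such functions.

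Fix an orthonormal basis $1,\phi_1,\dots,\phi_b$ of the functions of one label $A_e$. A \emph{pattern} $H$ is a set of pairs of nodes, called its arcs, each with a colour $H(e)\in\{1,\dots,b\}$. The functions $\chi_H=\prod_{e\in H}\phi_{H(e)}(A_e)$ form an orthonormal basis, so every function of $A$ has an expansion $g=\sum_H\hat g(H)\chi_H$. The \emph{patterns of $g$} are those with $\hat g(H)\neq0$. Its \emph{degree} is the largest number of arcs in one of them. It is \emph{homogeneous} if they all have the same number of arcs.

Let $Q$ be a set of nodes, and call the other nodes \emph{free}. A \emph{$Q$-orbit} is an orbit of patterns under permutations of the free nodes. We call $g$ \emph{$Q$-invariant} if $\hat g$ is constant on $Q$-orbits. The \emph{valence} of $g$ is the largest number of arcs at a single free node in a pattern of $g$.

Link two arcs of a pattern when they have a free node in common. The connected classes are its \emph{$Q$-pieces}. An arc inside $Q$ is a piece by itself, and is called \emph{trivial}. The \emph{type} of a piece is its $Q$-orbit. A piece is \emph{small} if it has at most $k$ arcs, and \emph{large} otherwise.

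In this subsection $d,k,q$ are positive integers, $q$ is even, $\Delta$ is real, and
\begin{equation}\label{eq:standing}
\begin{gathered}
|Q|\le\ln N,\qquad d\le\ln^2N,\qquad 4\le q\le\ln N,\\
2\le k\le\Delta,\qquad (2b\beta^2q)^{2\Delta}\le N^{1/20}.
\end{gathered}
\end{equation}
If the patterns of $g$ have only large pieces, we write
\[
f\diamond g=\sum\hat f(G)\,\hat g(H)\,\chi_G\chi_H ,
\]
where the sum is over patterns $G,H$ with no free node in common.

The first lemma improves the exponent $d/2$ in (F3) to $d/2k$.

\begin{lemma}\label{lem:moment}
Let $g$ be $Q$-invariant, of degree at most $d$ and valence at most $2\Delta$. Suppose its patterns have only large pieces.
\begin{enumerate}
\item[(i)] We have $\|g\|_q\le2q^{d/2k}\|g\|_2$.
\item[(ii)] Let $f$ be $Q$-invariant of degree at most $d$, and suppose its patterns have only small nontrivial pieces. Then $\|fg-f\diamond g\|_2\le3N^{-1/10}\|f\|_2\|g\|_2$.
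\end{enumerate}
\end{lemma}

\begin{proof}
Put $D=2\Delta$. For (i), take $n=q$ and $g_1=\dots=g_n=g$. For (ii), take $n=4$ and $(g_1,\dots,g_4)=(f,g,f,g)$. Each $g_j$ has valence at most $D$ and no trivial $Q$-pieces. Expand
\begin{equation}\label{eq:expand}
\E\prod_jg_j=\sum_{H_1,\dots,H_n}\ \prod_j\hat g_j(H_j)\cdot\E\prod_j\chi_{H_j}.
\end{equation}
In a nonzero term, every arc that occurs does so in at least two patterns. Let $U$ be the set of free nodes touched by at least three patterns, and let $U_j$ be the part of $U$ touched by $H_j$. Call $(U_1,\dots,U_n)$ the \emph{profile} of the term. Fix a profile that occurs. Let $\Sigma$ be the sum of the absolute values of its terms, and put $Q'=Q\cup U$. Note that $|U|\le2dq$.

\emph{Step 1: pieces come in pairs.} In a nonzero term, a touched node outside $Q'$ is touched by exactly two patterns. Every arc at that node lies in both, and has the same colour in both by orthogonality. By connectivity, each nontrivial $Q'$-piece is a piece of exactly two patterns, and its arcs occur in no other. It contributes a factor 1 to the expectation. A pair inside $Q'$ that occurs $i\ge2$ times contributes at most $\beta^i$ in absolute value.

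\emph{Step 2: a Gaussian upper bound.} A $Q'$-orbit $O$ is determined by its set $E(O)$ of coloured trivial pieces and by the number $a_\tau(O)$ of pieces of each nontrivial type $\tau$. Let $c_\tau$ be the number of all possible pieces of type $\tau$. Take independent standard Gaussians $\gamma_\tau$, and $\gamma_e$ for the pairs $e$ inside $Q'$. Define
\[
P_j=\sum_O|\hat g_j(O)|\prod_{e\in E(O)}\beta(\gamma_e^2-1)\prod_\tau\frac{c_\tau^{a_\tau(O)/2}}{a_\tau(O)!}\He_{a_\tau(O)}(\gamma_\tau),
\]
where $O$ ranges over the $Q'$-orbits of patterns that touch $U$ exactly in $U_j$. We claim that
\begin{equation}\label{eq:major}
\Sigma\le\E\prod_jP_j .
\end{equation}

Fix orbits $O_1,\dots,O_n$, and write $a_{j\tau}=a_\tau(O_j)$. Take a nonzero term of our profile with $H_j\in O_j$. Order the pieces of each type within each $H_j$, in any of $\prod_{j,\tau}a_{j\tau}!$ ways. By Step 1, equal pieces define for each $\tau$ a perfect matching of the kind counted in (F4). The ordered term is determined by these matchings and by the piece assigned to each matched pair. So the number of terms is at most
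\[
\prod_\tau c_\tau^{\sum_ja_{j\tau}/2}\ \E\prod_j\frac{\He_{a_{j\tau}}(\gamma_\tau)}{a_{j\tau}!}.
\]
By (F4), $\beta^i\le\E[\beta^i(\gamma_e^2-1)^i]$ for $i\ge2$, and all terms in the expansion of $\E\prod_jP_j$ are nonnegative. This proves \eqref{eq:major}.

\emph{Step 3: the norm of $P_j$.} Let $O$ be an orbit of patterns with at most $d$ arcs. Choose $a_\tau(O)$ pieces of each type $\tau$, independently and uniformly. Their sets of nodes outside $Q'$ are disjoint with probability at least $1-2d^2/(N-|Q'|)\ge\frac12$. Hence
\[
\prod_\tau c_\tau^{a_\tau(O)}/a_\tau(O)!\le2|O| .
\]
For an orbit occurring in $P_j$, every arc of $E(O)$ touches $U_j$, so $|E(O)|\le D|U_j|$. Orbits give the same Gaussian monomial only if they differ just in the colours of these arcs. At most $b^{D|U_j|}$ orbits do so. Orthogonality and Cauchy--Schwarz give
\[
\|P_j\|_2^2\le2(2b\beta^2)^{D|U_j|}\sum_{H\text{ touches all of }U_j}\hat g_j(H)^2 .
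\]
A uniform member of a $Q$-orbit with at most $d$ arcs touches $i$ given free nodes with probability at most $(4d/N)^i$. Since $g_j$ is $Q$-invariant, we obtain
\begin{equation}\label{eq:norm}
q^{D|U_j|}\|P_j\|_2\le\sqrt2\,\theta^{|U_j|}\|g_j\|_2,\qquad
\theta=q^D(2b\beta^2)^{D/2}\sqrt{4d/N}.
\end{equation}
By \eqref{eq:standing}, $q\theta\le N^{-2/5}$. In a profile, each free node lies in none of the $U_j$ or in at least three. Therefore
\begin{equation}\label{eq:profiles}
\sum_{\text{profiles with }U\ne\emptyset}\ \prod_j\theta^{|U_j|}
\le\Bigl(1+\sum_{i\ge3}\binom ni\theta^i\Bigr)^N-1\le e^{N(q\theta)^3}-1\le2N^{-1/5}.
\end{equation}

\emph{Step 4: conclusion.} Call $\gamma_\tau$ \emph{old} if $\tau$ does not touch $U$, and call all other variables \emph{new}. The degree of $P_j$ in the new variables is at most $2D|U_j|$. A $Q'$-piece of $H_j$ that does not touch $U$ is also a $Q$-piece of $H_j$.

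In case (i), the degree of $P_j$ in the old variables is thus at most $d/k$. H\"older's inequality, (F3) and \eqref{eq:norm} give
\[
\Sigma\le\bigl(\sqrt2\,q^{d/2k}\|g\|_2\bigr)^q\prod_j\theta^{|U_j|}.
\]
Summing over profiles with \eqref{eq:profiles} proves (i).

In case (ii), $\|fg-f\diamond g\|_2^2$ is the part of \eqref{eq:expand} in which $H_1,H_2$ have a common free node and so do $H_3,H_4$. No such nonzero term has $U=\emptyset$, since by Step 1 a small piece would then equal a large one.

For the other profiles, put $V_j=\E[P_j^2\mid\text{new variables}]$. The old variables of $P_1P_3$ have small types, and those of $P_2P_4$ have large types. So these two products are independent given the new variables. Cauchy--Schwarz and H\"older give
\[
\Sigma\le\E\prod_jV_j^{1/2}\le\prod_j\|V_j\|_2^{1/2}.
\]
Expand $P_j$ in the orthonormal Hermite basis of the old variables. The coefficients $P_{j,\iota}$ are polynomials in the new variables, and $V_j=\sum_\iota P_{j,\iota}^2$. By (F3),
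\[
\|V_j\|_2\le\sum_\iota\|P_{j,\iota}\|_4^2\le3^{2D|U_j|}\|P_j\|_2^2 .
\]
Now \eqref{eq:norm} and \eqref{eq:profiles} give $\|fg-f\diamond g\|_2^2\le8N^{-1/5}\|f\|_2^2\|g\|_2^2$. \qed
\end{proof}

Next we factor out the small pieces. Let $\mathcal A(Q)$ be the set of $Q$-orbits of patterns that have at most $d$ arcs and only small pieces, including the empty pattern. For $\alpha\in\mathcal A(Q)$ put $Z_\alpha=|\alpha|^{-1/2}\sum_{G\in\alpha}\chi_G$, so that $\|Z_\alpha\|_2=1$. Let $J=\lfloor\Delta/k\rfloor$.

\begin{lemma}\label{lem:factor}
Suppose $|\mathcal A(Q)|\le N^{1/100}$. Let $g$ be $Q$-invariant, of degree at most $d$ and valence at most $\Delta$. Then $g=\sum_{\alpha\in\mathcal A(Q)}Z_\alpha g_\alpha+\zeta$, where
\[
\|g_\alpha\|_q\le4q^{d/2k}\|g\|_2\qquad\text{and}\qquad\|\zeta\|_2\le N^{-J/20}\|g\|_2 .
\]
\end{lemma}

\begin{proof}
We construct $Q$-invariant functions $g^0=g,g^1,\dots,g^J$ of degree at most $d$, such that $g^i$ has valence at most $\Delta+ik\le2\Delta$.

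Suppose $g^i$ is given. Let $H$ be a pattern with at most $d$ arcs and only large pieces. At least half of the patterns $G\in\alpha$ have no free node in common with $H$, since $4d^2/(N-|Q|)\le\frac12$. For these $G$, the unions $G\cup H$ lie in one $Q$-orbit. Let $g^i_\alpha$ have coefficient $|\alpha|^{1/2}\hat g^i(G\cup H)$ at each such $H$, and coefficient zero elsewhere. It is $Q$-invariant. Every pattern splits uniquely into its small and its large pieces, so
\[
g^i=\sum_\alpha Z_\alpha\diamond g^i_\alpha,\qquad
\sum_\alpha\|g^i_\alpha\|_2^2\le2\|g^i\|_2^2 .
\]

Put $g^{i+1}=g^i-\sum_\alpha Z_\alpha g^i_\alpha$. The patterns of a product $\chi_G\chi_H$ use only pairs that occur in $G$ or $H$. In our products, $G$ and $H$ have at most $d$ arcs in total, and $G$ has at most $k$ arcs at any free node. So $g^{i+1}$ has the required degree and valence.

Write $Z_\alpha=\chi_Ef$, where $E$ consists of the trivial pieces of $\alpha$. The factor $\chi_E$ has norm 1 and is independent of $fg^i_\alpha-f\diamond g^i_\alpha$. Lemma~\ref{lem:moment}(ii) gives
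\[
\|g^{i+1}\|_2\le N^{1/100}\cdot3\sqrt2\,N^{-1/10}\|g^i\|_2\le N^{-1/20}\|g^i\|_2 .
\]
Take $\zeta=g^J$ and $g_\alpha=\sum_{i<J}g^i_\alpha$. Then $\|g_\alpha\|_2\le2\|g\|_2$, and Lemma~\ref{lem:moment}(i) applies to $g_\alpha$. \qed
\end{proof}

Finally we remove the bound on the valence. Free nodes with many arcs will be treated as extra shared nodes, much like the companions in Proposition~\ref{prop:scheme}.

\begin{lemma}\label{lem:max}
Let $r=\lfloor2d/\Delta\rfloor$. Suppose that $|Q|+2r\le(\ln N)^{2/3}$, that $|\mathcal A(Q')|\le N^{1/100}$ whenever $|Q'|\le|Q|+2r$, and that $M\le N^{J/10}$. Let $g_1,\dots,g_M$ be $Q$-invariant and homogeneous of degree $d$, with $\|g_w\|_2\le1$. Then
\[
\E\max_w|g_w|\le N^{1/50}\,(MN^{3r})^{1/q}\,q^{d/2k}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: fixing the hubs.} A \emph{hub} of a pattern is a free node with more than $\Delta$ arcs. A pattern $H$ with $d$ arcs has at most $r$ hubs, and $r\le d$. So the set $\mathcal F(H)$ of its subpatterns that have exactly $r$ arcs and touch every hub is nonempty. For each pattern $F$ with $r$ arcs, put
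\[
g_{w,F}=\sum_{H:\,F\in\mathcal F(H)}\frac{\hat g_w(H)}{|\mathcal F(H)|}\,\chi_{H\setminus F}.
\]
Then $g_w=\sum_F\chi_Fg_{w,F}$ and $\sum_F\|g_{w,F}\|_2^2\le1$. Let $Q_F$ consist of $Q$ and the nodes of $F$. The function $g_{w,F}$ is $Q_F$-invariant, and its valence relative to $Q_F$ is at most $\Delta$.

The norm $\|g_{w,F}\|_2$ is constant as $F$ ranges over a $Q$-orbit. It is therefore at most $\omega_F$, where $\omega_F^{-2}$ is the size of that orbit. The sum $\Omega=\sum_F\omega_F^2$ is the number of orbits, so
\[
\Omega\le\bigl(b(|Q|+2r)^2\bigr)^r=N^{o(1)}.
\]
Put $W=\max_w\bigl(\sum_Fg_{w,F}^2\bigr)^{1/2}$.

\emph{Step 2: decoupling.} We use the standard device of a random splitting of the coordinates (see \cite{dg}). Let $S$ contain each pair of nodes independently with probability $1/(d+1)$. For fixed $S$, let $\E'$ denote expectation over the labels of the pairs in $S$, and put
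\[
g_w^S=\sum_{F\subseteq S}\chi_F\,\E'g_{w,F}.
\]
A term $\chi_F\chi_{H\setminus F}$ of $g_w$ survives in $g_w^S$ exactly when $S$ contains the arcs of $F$ and no other arc of $H$. This has probability
\[
p_0=(d+1)^{-r}\bigl(1-\tfrac1{d+1}\bigr)^{d-r}\ge e^{-1}(d+1)^{-r}.
\]
So the average of $g_w^S$ over $S$ is $p_0g_w$.

Fix $S$ and the labels outside it. Then $g_w^S$ has degree at most $r$ in the remaining labels. Its $L^2$ norm is $(\sum_{F\subseteq S}(\E'g_{w,F})^2)^{1/2}$, which is at most $\E'W$ by Jensen's inequality. With $p=2+\ln M$, (F3) gives
\[
\E'\max_w|g_w^S|\le M^{1/p}(\beta\sqrt p)^r\,\E'W .
\]
Here $M^{1/p}\le e$, $r\le(\ln N)^{2/3}$, and $d,p=O(\ln^2N)$. Averaging yields
\begin{equation}\label{eq:decouple}
\E\max_w|g_w|\le e^2\bigl((d+1)\beta\sqrt p\,\bigr)^r\,\E W=N^{o(1)}\,\E W .
\end{equation}

\emph{Step 3: bounding $W$.} Apply Lemma~\ref{lem:factor} with $Q_F$ to write
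\[
g_{w,F}=\sum_{\alpha\in\mathcal A(Q_F)}Z_\alpha\,g_{w,F,\alpha}+\zeta_{w,F}.
\]
Let $\Gamma=\max_{w,F,\alpha}|g_{w,F,\alpha}|/\omega_F$. There are at most $N^{3r}$ patterns $F$, so
\[
\|\Gamma\|_2\le\|\Gamma\|_q\le4\,(MN^{3r}N^{1/100})^{1/q}q^{d/2k}.
\]
The functions $Z_\alpha$ do not depend on $w$. Hence
\[
W\le\Gamma\Bigl(\sum_F\omega_F^2\Bigl(\sum_{\alpha\in\mathcal A(Q_F)}|Z_\alpha|\Bigr)^2\Bigr)^{1/2}
+\Bigl(\sum_{w,F}\zeta_{w,F}^2\Bigr)^{1/2}.
\]
We have $\|\zeta_{w,F}\|_2^2\le N^{-J/10}\omega_F^2\le\omega_F^2/M$. By Cauchy--Schwarz,
\[
\E W\le\sqrt\Omega\,\bigl(N^{1/100}\|\Gamma\|_2+1\bigr).
\]
Since $q\ge4$ and $\frac1{100}+\frac1{400}<\frac1{50}$, this and \eqref{eq:decouple} prove the lemma. \qed
\end{proof}

\section{Minimum Sharing Required}

\begin{theorem}\label{thm:main}
In the model of Sections 3 and 5, let $\mu$ have maximal correlation $0<\rho<1$. There is a constant $C=C(\mu)$ such that the following hold for all large $N$ and all $0\le K\le N/2$, with $\Psi$ as in \eqref{eq:psi}.
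\begin{enumerate}
\item[(a)] Some scheme of length at most $(2+\Psi)^{C}e^{\Psi}\log N$ resolves all unshared nodes simultaneously with probability at least $1-1/N$.
\item[(b)] Every scheme of length at most $(2+\Psi)^{-C}e^{\Psi}\log N$ has success probability at most $N^{-1/3}$.
\end{enumerate}
\end{theorem}

\subsection{Sufficient sharing}

\begin{proof}[of part (a)]
We use Proposition~\ref{prop:scheme}. If $\ln K\ge\frac12\sqrt{\lambda\ell}$, take $t=1$ and $K'=\min\{K,\lfloor\ln N\rfloor\}$. Otherwise take $t=1+\lceil e^{\sqrt{\lambda\ell}}\rceil$ and $K'=0$. Put
\[
y=\ln(t+K'-1),\qquad x=\ell/y,\qquad k=\lceil x+c\ln(2+x)\rceil,
\]
where $c$ is a large constant. In both cases $y\ge\frac12\sqrt{\lambda\ell}$, so $x\le4y/\lambda$ and $x=O(\sqrt\ell)$. For large $N$ it follows that $k\le5y/\lambda$, $2\le k\le\ell$ and $e^y\ge2k$.

The base in \eqref{eq:design} is at least $e^y/2k$, and $\ln m\le\ell+\lambda k+\ln k+9$. Since $\ell=xy$, condition \eqref{eq:design} follows from
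\[
(k-x-1)\,y\ge k\,(\ln2k+\lambda+9).
\]
We have $k\le5y/\lambda$ and $k\le(1+c)(2+x)$, so it is enough that
\[
c\ln(2+x)-1\ge\frac5\lambda\bigl(\ln(2+x)+\ln(2+2c)+\lambda+9\bigr).
\]
This holds for all $x\ge0$ once $c$ is large in terms of $\lambda$.

To describe $v$, the sender communicates the list consisting of $v$ and the first $t-1$ other unshared nodes. A union bound over $v$ gives failure probability at most $1/N$. The length is
\[
tm\le t\,e^{\lambda x}(2+x)^{O(1)}\log N .
\]
In the first case $t=1$, and either $\lambda x=\Psi$ or $x\le2$. In the second case $\Psi=2\sqrt{\lambda\ell}$, so $t\le3e^{\Psi/2}$ and $\lambda x\le\Psi/2$. Each case gives the stated length. \qed
\end{proof}

\subsection{Necessary sharing}

\begin{proof}[of part (b)]
Fix any random bits of the scheme, and fix the target $v$. Write the number of messages as $M=2^L=N^R$. Let $Q$ consist of $v$ and the shared nodes.

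\emph{Step 1: reduction to a maximum.} For each message $w$, put
\[
h_w(B)=\Pr\nolimits_\pi[\mathrm{dec}(B^\pi,w)=\pi(v)],\qquad g_w(A)=\E[h_w(B)\mid A].
\]
Composing $\pi$ with a permutation that fixes $Q$ pointwise changes neither its law nor $\pi(v)$. So $h_w$ is unchanged by such permutations, and $g_w$ is $Q$-invariant. Since $B^\pi$ is independent of $\pi$, we have $\E h_w\le1/(N-K)\le2/N$. As $0\le h_w\le1$, it follows that $\|h_w\|_2\le\sigma$, where $\sigma=\sqrt{2/N}$. The probability that $v$ is resolved is
\[
\E\,g_{\mathrm{enc}(A,v)}(A)\le\E\max_wg_w .
\]

If $R\le\frac12$, this is at most $\sum_w\E g_w\le2N^{-1/2}$. Let $\Psi_0$ be a large constant depending on $\mu$, and choose $C\ge25$ with $2^{-C}e^{\Psi_0}\le\frac12$. The case $\Psi\le\Psi_0$ is then settled. We may assume that
\[
\Psi\ge\Psi_0\qquad\text{and}\qquad R\le e^\Psi\Psi^{-25}.
\]
In particular $\ln K\le\lambda\ell/\Psi\le\ell/2$. Also $\Psi\le2\sqrt{\lambda\ell}$, so $e^\Psi=(\ln N)^{o(1)}$.

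Let $g_w^{(d)}$ be the homogeneous part of $g_w$ of degree $d$. For a single pair $e$, conditional expectation given $A_e$ preserves constants. It maps mean zero functions of $B_e$ to mean zero functions of $A_e$, with operator norm $\rho$. Taking tensor products gives
\[
\|g_w^{(d)}\|_2\le\rho^d\sigma,\qquad\Bigl\|\sum_{d>d_0}g_w^{(d)}\Bigr\|_2\le\rho^{d_0}\sigma\quad\text{for all }d_0\ge0 .
\]
Put $\bar R=e^\Psi\Psi^{-24}$, so that $\bar R\ge\max\{1,R,R/\lambda\}$, and take $d_0=\bar R\ln N$. The degrees above $d_0$ contribute at most $\sqrt M\rho^{d_0}\sigma\le\sigma$ to $\E\max_wg_w$. Degree 0 also contributes at most $\sigma$.

\emph{Step 2: parameters for one degree.} Fix $1\le d\le d_0$, and put
\[
s=\max\{1,d/\ln N\}\le\bar R,\qquad \Delta=\frac{\ln N}{\Psi^2}.
\]
Choose an even integer $q$, and then $k$, with
\[
\Psi^4\bar R/s\le q\le\Psi^5\bar R/s,\qquad k=\Bigl\lceil\frac{\ln q}\lambda\Bigr\rceil+1 .
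\]
Then $\Psi^4\le q\le e^\Psi$, $2\le k\le\Psi/\lambda+2$ and $r=\lfloor2d/\Delta\rfloor\le2s\Psi^2$. Also $(2b\beta^2q)^{2\Delta}=N^{O(1/\Psi)}$, so \eqref{eq:standing} holds when $\Psi_0$ is large. Moreover
\[
|Q|+2r\le K+1+4s\Psi^2\le(\ln N)^{2/3},\qquad J=(\ln N)^{1-o(1)}\ge10R .
\]
To apply Lemma~\ref{lem:max}, it remains to bound $|\mathcal A(Q')|$ for $|Q'|\le|Q|+2r$.

\emph{Step 3: there are few small types.} Let $y=\max\{\ln K,\ \frac12\sqrt{\lambda\ell},\ \ln s\}$. Then
\begin{equation}\label{eq:key}
\Psi-\ln s\le\lambda\ell/y .
\end{equation}
If $y=\ln s$, this follows from $\Psi\le2\sqrt{\lambda\ell}\le y+\lambda\ell/y$. Otherwise $\lambda\ell/y=\Psi$, and it follows from $s\ge1$. Since $\ln q\le\Psi-\ln s-19\ln\Psi$, inequality \eqref{eq:key} gives
\begin{equation}\label{eq:k}
k\le\frac\ell y-\frac{18}\lambda\ln\Psi,\qquad\text{and hence}\qquad k\le\frac{4y}\lambda .
\end{equation}

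Let $\nu$ be the number of types of small $Q'$-pieces. A small nontrivial piece has at most $k+1$ free nodes, and each of its arcs has a free end. Its type can be specified by listing $k$ coloured arcs, with repetition allowed. As $|Q'|\le6\Psi^2e^y$ and $2\le k=O(\Psi)$,
\[
\nu\le b|Q'|^2+\bigl(b(k+1)(|Q'|+k+1)\bigr)^k\le(\Psi^4e^y)^k .
\]
By \eqref{eq:k},
\[
\ln\nu\le ky+4k\ln\Psi\le\ell-\frac{18}\lambda\,y\ln\Psi+\frac{16}\lambda\,y\ln\Psi\le\ell-y .
\]
Thus $\nu\le e^{-\sqrt{\lambda\ell}/2}\ln N$. An orbit in $\mathcal A(Q')$ is determined by its number of pieces of each small type. Since $\ln(d+1)=O(\ell)$, we get $|\mathcal A(Q')|\le(d+1)^\nu\le N^{1/100}$.

\emph{Step 4: summing over degrees.} Lemma~\ref{lem:max}, applied to the functions $g_w^{(d)}/(\rho^d\sigma)$, gives
\[
\E\max_w|g_w^{(d)}|\le\sigma N^{1/50}\,(MN^{3r})^{1/q}\,\rho^dq^{d/2k}.
\]
By the choice of $q$, and because $s\ln N\le\ln N+d$,
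\[
(MN^{3r})^{1/q}\le N^{s/\Psi^4+6s/\Psi^2}\le N^{1/50}e^{7d/\Psi^2}.
\]
Since $\ln q\le\lambda(k-1)$ and $k\le\Psi/\lambda+2$,
\[
\rho^dq^{d/2k}\le e^{-\lambda d/2k}\le e^{-7d/\Psi^2}.
\]
So each degree $1\le d\le d_0$ contributes at most $\sigma N^{1/25}$. Altogether,
\[
\E\max_wg_w\le\sigma\bigl(2+d_0N^{1/25}\bigr)\le N^{-1/3}.
\]
Averaging over $v$ and the random bits completes the proof. \qed
\end{proof}

\subsection{Description Length}

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(i)] For $K=K(N)$, we have $L^*(N,K)=O(\log N)$ if and only if $K\ge(\ln N)^\epsilon$ for some fixed $\epsilon>0$ and all large $N$. In that case decoding can be done with $O(N^2\log N)$ arithmetic operations.
\item[(ii)] For each sufficiently large constant $R$, and all $N$ large in terms of $R$,
\[
K^*(N,R)=(\ln N)^{\lambda/(\ln R+O(\ln\ln R))}.
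\]
\item[(iii)] If $0\le K\le e^{\sqrt{\lambda\ell}/2}$, then $\ln\bigl(L^*(N,K)/\log N\bigr)=2\sqrt{\lambda\ell}+O(\ln\ell)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives $\ln(L^*/\log N)=\Psi+O(\ln(2+\Psi))$. For a constant $a>0$ and large $N$, the condition $\Psi\le a$ is equivalent to $K\ge(\ln N)^{\lambda/a}$. This proves the equivalence in (i). When $\Psi$ is bounded, our scheme has $t=1$ and bounded $k$, which gives the decoding cost.

For (ii), the theorem shows that $R\log N$ bits suffice if $\Psi\le\ln R-2C\ln\ln R$. It also shows that they do not suffice if $\Psi\ge\ln R+2C\ln\ln R$. In (iii) we have $\Psi=2\sqrt{\lambda\ell}$. \qed
\end{proof}

\subsection{Discussion}

\begin{enumerate}
\item The logarithmic number of names in \cite{guha} comes from using each name once. Votes on sets of names extract many more statements from them. The exponent of the minimum sharing is then governed by maximal correlation rather than mutual information.

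\item The form of $\Psi$ can be read from the construction. With $t$ unshared nodes, the votes must involve about $k=\ell/\ln(K+t)$ nodes to be numerous enough. They cost about $te^{\lambda k}\log N$ bits. The best choice is $t=1$ or $t\approx e^{\sqrt{\lambda\ell}}$. The same minimization appears in the lower bound as \eqref{eq:key}.

\item The theorem does not cover the dependent arcs allowed in \cite{guha}, sparse graphs, interactive protocols, or shared nodes chosen after seeing the graph.

\item We do not determine the leading constant of the length. Also, when $K<e^{\sqrt{\lambda\ell}/2}$, our decoder takes superpolynomial time. We do not know whether this can be avoided at the same length.
\end{enumerate}

\subsection{Communication overhead}

A shared name costs about $\log N$ bits. The overhead of describing a single node is therefore $e^\Psi$, up to a factor polynomial in $2+\Psi$. It is unbounded when only $(\ln N)^{o(1)}$ names are shared.

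The overhead can be spread over a longer message. Fix $0<\epsilon\le1$, and apply Proposition~\ref{prop:scheme} with $K'=0$, $t=\lceil(\ln N)^\epsilon\rceil$ and a constant $k>1+1/\epsilon$. Any fixed list of $t$ entities can then be communicated with $O(\log N)$ bits per entity and no shared names. Decoding takes $N^{t+O(1)}$ operations.

\end{document}
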